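# ON THE EXACT COMPLEXITY OF LOGARITHMIC-BARRIER PATH-FOLLOWING FOR A PARABOLIC TRACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliveira and Smirnov showed that a short-step path-following method solves a parabolic tracking problem with rate-constrained boundary controls to accuracy $\varepsilon$ in $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ iterations. We prove that this estimate is exact for their method in the worst case, and that longer steps give $O(\varepsilon^{-1/2})$ iterations, however fine the mesh. We obtain matching lower bounds for two classes of logarithmic-barrier methods with a fixed initial gap. The first consists of feasible primal-dual Newton methods in a wide neighbourhood of the central path, under one extra condition on the neighbourhood, the steps or the starting point. The second consists of all methods that move along polynomial arcs of bounded degree in a two-sided neighbourhood. For the heat equation with one fixed target, both need $\Omega(\min\{\varepsilon^{-1/2},\sqrt N\})$ iterations on a uniform mesh of $N$ cells. For a time-dependent diffusion coefficient and a target that depend on $\varepsilon$ but are uniformly bounded, both need $\Omega(\varepsilon^{-1/2})$ iterations on every uniform mesh.

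*2020 Mathematics Subject Classification.* Primary: 90C60, 90C51; Secondary: 49M25.

*Key words and phrases.* Tracking problem, heat equation, central path, lower complexity bounds.

## 1. Introduction

The temperature of a furnace wall cannot change arbitrarily fast. This leads to tracking problems in which the time derivative of the boundary value is bounded. Oliveira and Smirnov [9] proved that step controls on $N$ equal cells approximate such a problem with error $O(1/N)$. Applying the short-step path-following method, they reached accuracy $\varepsilon$ in $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ iterations. We ask how far this estimate can be improved.

One could expect the power of $\varepsilon$ to disappear when long steps are allowed. With a quadratic control cost, interior point methods converge linearly or superlinearly even in function space [10, 12]. The lower bounds known to us concern specially built linear programs. Todd and Ye [11] showed that long-step primal-dual methods may need order $N^{1/3}$ iterations, for $N$ inequalities, to reduce the gap by a constant factor. Redundant Klee–Minty cubes give nearly $\sqrt N$ for methods that stay close to the central path [2, 6]. Data of exponential bit size give exponential bounds [1]. These constructions say nothing about the discretizations of a given parabolic problem.

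We show that the logarithm in [9] can be removed, while the exponent $1/2$ is optimal for the classes of methods specified in Section 4. In particular, order $\sqrt N$ long steps may be needed for a constant reduction of the gap in one fixed problem for the heat equation. The first order of approximation is also optimal when the diffusion coefficient may depend on time, as it may in [9].

The optimal control in our example has one simple switching and an arc on which the constraint is active with zero multiplier. It is known that, without strict complementarity, the central path with parameter $\mu$ stays at distance of order $\sqrt\mu$ from the solution [5]. By the maximum principle, this deviation displaces the switching by order $\sqrt\mu$. The transition layer around the switching has width of order $\mu$, and one iteration can move the layer only by a multiple of its width.

Section 2 describes the problem and the examples, and Section 3 collects known facts. The results are stated in Section 4 and proved in Sections 5 and 6. Section 7 returns to the heat equation.

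## 2. Statement of the problem

Let $\Omega$ be a bounded domain in a Euclidean space, $V_\Omega$ its volume, and $Q_T=\Omega\times(0,T)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(Q_T)$. Put
$$V_2^{1,0}(Q_T)=C([0,T],L_2(\Omega))\cap L_2((0,T),W_2^1(\Omega)).$$
Let $\mathcal H_N$ be the space of functions that are constant on the cells $(i\tau,(i+1)\tau]$, $\tau=T/N$, and let $\Pi$ be averaging over the cells. For vector functions of $t$, operations and inequalities are componentwise. An integral without limits is taken over $(0,T)$ and summed over the components. The corresponding norms are $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$.

Let $C,c\in L_\infty(Q_T)$, with $\operatorname{ess\,inf}C>0$ and $c\ge0$. Let $Q_j\in W_2^2(\Omega)\cap L_\infty(\Omega)$, $K_j>0$, and $\check\theta\in V_2^{1,0}(Q_T)\cap L_\infty(Q_T)$. With normalized controls, the tracking problem of [9] is
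$$
\begin{aligned}
&J(\eta)=\|\theta-\check\theta\|^2\to\min,\\
&\theta_t=\operatorname{div}(C\nabla\theta)-c\theta,\\
&\theta=\sum_{j=1}^mQ_jq_j\quad\text{on }(\partial\Omega\times[0,T])\cup(\Omega\times\{0\}),\\
&\dot q_j=K_j\eta_j,\quad q_j(0)=q_j^0,\quad|\eta_j|\le1 .
\end{aligned}\tag{2.1}
$$
We write $E(\eta)=J(\eta)-\min J$, where the minimum is over all measurable admissible controls.

The lower bounds use the following family. Take $\Omega=(0,\pi)$, $T=5$, $m=1$, $Q_1=K_1=1$, $q_1^0=0$ and, as in the examples of [9], $c=0$. Fix two smooth functions.

- The function $\chi$ equals $t-1$ on $[0,2]$, is nonnegative on $[2,5/2]$, and vanishes on $[5/2,5]$.
- The function $\psi\not\equiv0$ is $1$-periodic, has mean zero, vanishes near the integers, and satisfies $|\dot\psi|\le1$.

For an integer $n\ge1$ and $0<\ell\le1/4$, put
$$\psi_n(t)=\frac{\ell^2}{n}\,\psi\Big(\frac{n(t-5+2\ell)}{\ell}\Big),\qquad t\in[5-2\ell,5-\ell],$$
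and $\psi_n=0$ elsewhere. Put $\psi_0=0$ and $\hat\lambda=\chi+\psi_n$. Let $\hat\eta=1$ where $\hat\lambda<0$, and $\hat\eta=-1$ elsewhere. Define
$$C=1-\frac{\dot\psi_n(t)\cos x}{8(5-t)},\qquad \Phi=-\frac14\dot\chi(t)\sin x+(5-t)\sin2x,$$
$$\check\theta=\hat\theta+\Phi_t+(C\Phi_x)_x,$$
where $\hat\theta$ is the state generated by $\hat\eta$.

We call this problem $\mathcal P(n,\ell)$. Its coefficient is smooth, $|C-1|\le1/8$, and $C=1$ for $t\le9/2$. The problem $\mathcal P_0=\mathcal P(0,\ell)$ does not depend on $\ell$ and is governed by $\theta_t=\theta_{xx}$.

## 3. Background notes

### 3.1. Parabolic equations

The state equation has a unique solution in $V_2^{1,0}(Q_T)$, and it satisfies the energy estimate and the maximum principle [3, Ch. 3]. In particular, the targets of all problems $\mathcal P(n,\ell)$ lie in one bounded subset of $V_2^{1,0}(Q_T)\cap L_\infty(Q_T)$.

Let $S$ be the linear part of the affine map $\eta\mapsto\theta$. The maximum principle gives
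$$\|S\eta\|\le L\|\eta\|_1,\qquad\|S^*y\|_\infty\le L\|y\|,\qquad L=\sqrt{TV_\Omega}\,\max_jK_j\|Q_j\|_{L_\infty}.\tag{3.1}$$
The gradient of $J$ is $\lambda=\lambda(\eta)=2S^*(\theta-\check\theta)$.

**Theorem 3.1** ([9, Theorem 4.2]). *Some admissible $\eta\in\mathcal H_N^m$ satisfies $E(\eta)\le A_0/N$. The constant $A_0$ depends only on $T$, $V_\Omega$, the $K_j$, and upper bounds for $|Q_j|$, $|q_j^0|$ and $|\check\theta|$.*

### 3.2. Path-following minimization methods

The *short-step method* of [9, Table 1] minimizes $\zeta$ using the barrier
$$\mathcal F(\eta,\zeta)=-\ln(\zeta-J(\eta))-\ln(\bar\zeta-\zeta)-\sum_i\ln(1-\eta_i^2).$$
Here $\eta_i$ are the cell values, and $\bar\zeta$ is the maximum of $J$ over the admissible step controls. Its centring parameter satisfies $\beta<(3-\sqrt5)/2$. We use two facts [7, Theorems 4.1.13 and 4.2.8], with lengths measured by $\nabla^2\mathcal F$ at the current iterate.

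- The initial point is at distance at most $\beta/(1-\beta)<2/3$ from the minimizer of $\mathcal F$.
- Every step has length at most $\sqrt\beta/(1+\sqrt\beta)<1/2$.

We next recall the primal-dual framework [13]. Put $s^\pm=1\pm\eta$. An *interior point* is a triple $\eta,z^+,z^-\in\mathcal H_N^m$ such that
$$s^\pm>0,\qquad z^\pm>0,\qquad z^+-z^-=\Pi\lambda(\eta).$$
A letter without its sign denotes the pair of both components. Set
$$p=sz,\qquad\mu=\frac1{2mT}\int p .$$
For admissible $\tilde\eta\in\mathcal H_N^m$, convexity gives $J(\eta)-J(\tilde\eta)\le\int z(s-\tilde s)\le\int p$. Hence
$$E(\eta)\le2mT\mu+A_0/N.\tag{3.2}$$

The interior point with $p\equiv\mu$ is called *central*. Its control $\eta^\mu$ minimizes $J-\mu\int\ln(1-\eta^2)$ over $\mathcal H_N^m$. The controls on the central path of $\mathcal F$ belong to this curve.

A *Newton step* with parameters $\alpha,\sigma\in[0,1]$ adds the increments determined by
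$$\Delta s^\pm=\pm\Delta\eta,\qquad\Delta z^+-\Delta z^-=2\Pi S^*S\Delta\eta,\qquad z\Delta s+s\Delta z=\alpha(\sigma\mu-p).\tag{3.3}$$
Primes denote values after the step. With $u=\Delta s/s$ and $v=\Delta z/z$, we have
$$u+v=\alpha\Big(\frac{\sigma\mu}p-1\Big),\qquad p'=p(1+u)(1+v),\qquad\int puv=2\|S\Delta\eta\|^2 .\tag{3.4}$$
Consequently,
$$\mu'\ge(1-\alpha(1-\sigma))\mu.\tag{3.5}$$

## 4. Main results

Put $\nu_*=2mTL^2$ and consider the following method.

> **Initialization.** Set $\nu_0=\nu_*+500L\sqrt{J(0)}$, $\eta_0=0$, $z_0^\pm=\nu_0\pm\frac12\Pi\lambda(0)$.
>
> **Step $k$.** Set $\nu_{k+1}=\nu_k\big/\big(1+\frac1{200}\min\{1,\sqrt{\nu_k/\nu_*}\}\big)$. Make the Newton step with $\alpha=1$ and $\sigma=\nu_{k+1}/\mu_k$.
>
> **Stop** when $8mT\nu_k\le\varepsilon$.

*Table 1. A method with a mesh-independent step rule.*

**Theorem 4.1.** *For every problem (2.1) and every $N\ge2A_0/\varepsilon$, the method of Table 1 finds a control with $E(\eta)\le\varepsilon$ in at most*
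$$\frac{1604\,mTL}{\sqrt\varepsilon}+201\ln\frac{\nu_0}{\nu_*}+2$$
*iterations.*

Fix $0<\gamma\le1\le\Gamma$. A *long-step sequence* is a sequence of interior points joined by Newton steps, with arbitrary $\alpha_k,\sigma_k\in[0,1]$, such that
$$p_k\ge\gamma\mu_k,\qquad\mu_{k+1}\le\mu_k\le\Gamma,\qquad p_0\le\Gamma\mu_0 .$$
The first inequality defines the usual wide neighbourhood of the central path. The parameters may be chosen with full knowledge of the solution.

**Theorem 4.2.** *There exist $\kappa,\ell_0>0$, depending only on $\gamma$ and $\Gamma$, with the following property. Consider a long-step sequence for $\mathcal P(n,\ell)$, where $n\ge0$ and $\ell\le\ell_0$. Assume at least one of the conditions*

*(a) $p_k\le\Gamma\mu_k$ for all $k$;*

*(b) $\alpha_k(1-\sigma_k)\le9/10$ for all $k$;*

*(c) $\mu_0\le\kappa$.*

*Then*
$$\min\{\mu_k,E(\eta_k)\}\ge\frac{\kappa}{(k+\mu_0^{-1/2})^2}\qquad\text{whenever}\qquad k+\mu_0^{-1/2}\le\kappa\sqrt N .$$

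The method of Table 1 generates a long-step sequence satisfying (a), with $\gamma=1/2$ and $\Gamma=\max\{2,\nu_0\}$. Thus the rate $k^{-2}$ is exact.

The next theorem does not restrict the search directions. Let $\mathcal V(\mu)$ be the set of $\eta\in\mathcal H_N$ such that
$$\Gamma^{-1}s(\eta^\mu)\le s(\eta)\le\Gamma s(\eta^\mu).$$

**Theorem 4.3.** *Let $d\ge1$. There exist $\kappa,\ell_0>0$, depending only on $\Gamma$ and $d$, such that the following holds for $\mathcal P(n,\ell)$ with $n\ge0$ and $\ell\le\ell_0$. Let a continuous curve in $\bigcup_{\mu>0}\mathcal V(\mu)$ consist of $k\ge1$ polynomial arcs of degree at most $d$. Suppose that it starts in $\mathcal V(\mu_0)$ with $\mu_0\ge1/\Gamma$ and ends at a control with $E(\eta)\le\varepsilon$. Then*
$$k\ge\kappa\min\{\varepsilon^{-1/2},\sqrt N\}.$$

**Theorem 4.4.** *Consider $\mathcal P(n,\ell)$.*

*(i) If $n\ge1$, every admissible step control with at most $n/2$ jumps, placed arbitrarily, satisfies*
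$$E(\eta)\ge\frac{\ell^3}{2n}\int_0^1|\psi|\,dt .$$

*(ii) The short-step method needs at least $\sqrt{N/20}\,\ln\frac1{24\varepsilon}$ iterations to reach $E(\eta)\le\varepsilon$.*

Part (i), with $n=2N$, shows that the worst-case order in Theorem 3.1 cannot be improved, even with free knots.

**Corollary 4.5.** *Given $\gamma,\Gamma,d$, there exist $\kappa,\ell>0$ such that, for each sufficiently small $\varepsilon$, some problem $\mathcal P(n,\ell)$ has the following property. For every $N$, reaching $E(\eta)\le\varepsilon$ requires at least*

- *$\kappa\varepsilon^{-1/2}\ln(1/\varepsilon)$ iterations of the short-step method;*
- *$\kappa\varepsilon^{-1/2}-\mu_0^{-1/2}$ steps of any sequence covered by Theorem 4.2;*
- *$\kappa\varepsilon^{-1/2}$ arcs of any curve covered by Theorem 4.3.*

## 5. Auxiliary lemmas

For the upper bound we measure centrality in the norm
$$|g|_\nu=\max\{\|g\|_\infty,\ L\nu^{-1/2}\|g\|_2\},\qquad g=(g^+,g^-).$$
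Mixed norms of this type were used in linear programming by Lee and Sidford [4]. Here the weight comes from (3.1).

**Lemma 5.1.** *Let an interior point of (2.1) satisfy $p=\nu(1+g)$ and $|g|_\nu\le1/100$. Then (3.3), with $\alpha=1$ and $\sigma\mu=\nu$, gives an interior point with $p'=\nu(1+g')$ and $|g'|_\nu\le1/500$.*

*Proof.* By (3.4), $u+v=-g/(1+g)$ and $g'=(1+g)uv$. Since $4uv\le(u+v)^2$ and $\int puv\ge0$,
$$\max\Big\{8\|S\Delta\eta\|^2,\ \int pv^2\Big\}\le\int p(u+v)^2\le2\nu\|g\|_2^2 .$$
Hence $\|(1+g)v\|_2\le2\|g\|_2$, and (3.1) gives
$$|\Delta z^+-\Delta z^-|\le L\sqrt\nu\,\|g\|_2\le\nu/100 .$$
From (3.3),
$$\Big(\frac{p^+}{(s^+)^2}+\frac{p^-}{(s^-)^2}\Big)\Delta\eta=\nu\Big(\frac{g^-}{s^-}-\frac{g^+}{s^+}\Big)-(\Delta z^+-\Delta z^-).$$
Put $\underline s=\min\{s^+,s^-\}\le1$. Then $0.99|\Delta\eta|/\underline s^2\le0.03/\underline s$. Therefore $|u|\le0.031$ and $(1+g)|v|\le0.042$. It follows that the new point is interior, $\|g'\|_\infty\le1/500$, and $\|g'\|_2\le\|g\|_2/5$. □

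In the rest of this section we consider $\mathcal P(n,\ell)$. Put
$$e=\eta-\hat\eta,\qquad I=(0,3/2],\qquad D=[3,4],\qquad\Psi(\eta)=\int_0^{1/2}s^-dt .$$
Let $w_t$ be the state that vanishes up to time $t$ and has boundary value $1$ afterwards. The maximum principle and Duhamel's formula give
$$0\le w_t\le1,\qquad\|w_t\|\le4,\qquad Se=\int e(t)w_t\,dt .$$

**Lemma 5.2.** *The control $\hat\eta$ is optimal, and every admissible $\eta$ satisfies*
$$E(\eta)=\int|\hat\lambda||e|+\|Se\|^2,\qquad\lambda(t)=\hat\lambda(t)+2\langle w_t,Se\rangle .\tag{5.1}$$
*There is an absolute constant $a>0$ such that, for $t,t_1,t_2\in[0,2]$,*
$$\|w_{t_1}-w_{t_2}\|\le3|t_1-t_2|^{1/2},\tag{5.2}$$
$$\langle w_t,Se\rangle\ge a\int_Ds^+-16\int_0^1s^--3\sqrt\ell\,\|Se\| .\tag{5.3}$$

*Proof.* Put $r=-\Phi_t-(C\Phi_x)_x$ and $q(t)=\int_0^te$. Then $J(\eta)=\|Se+r\|^2$. The function $\Phi$ vanishes at $x=0$, $x=\pi$ and $t=5$. Testing the equation for $Se$ with $\Phi$, we obtain
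$$2\langle r,Se\rangle=2\int q\,\big[(C\Phi_x)(0,t)-(C\Phi_x)(\pi,t)\big]=-\int q\,(\dot\chi+\dot\psi_n)=\int\hat\lambda e .$$
For admissible controls $\hat\lambda e\ge0$. This proves optimality and (5.1).

Let $U$ solve the heat equation with zero boundary values and $U(0)=1$. Its coefficients in the orthonormal sine basis are $b_j\exp(-j^2t)$, where $\sum b_j^2=\pi$. Between the times $t$ and $9/2$ we have $w_t=1-U(\cdot-t)$.

Let $h=t_2-t_1>0$. The time intervals $(t_1,t_2)$ and $(t_2,4)$ contribute to $\|w_{t_1}-w_{t_2}\|^2$ at most $\pi h$ and
$$\sum_jb_j^2\frac{(1-\exp(-j^2h))^2}{2j^2}\le\frac{\pi h}2,$$
respectively. At time $4$, the squared $L_2(\Omega)$-norm of the difference is at most $\sum b_j^2j^2h\exp(-4j^2)\le\pi h$, and it does not increase afterwards. This gives (5.2).

Let $\langle\cdot,\cdot\rangle_0$ be the inner product over $\Omega\times(0,5-2\ell)$. All the numbers $\langle w_{t_1},w_{t_2}\rangle_0$ lie in $[0,16]$. Since $U$ decreases in time, for $t_1,t_2\le4$ they are at least
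$$a=\int_0^{1/2}\!\!\int_0^\pi(1-U)^2\,dx\,dt>0 .$$
We have $e=-s^-$ on $(0,1)$ and $e=s^+\ge0$ on $(1,5-2\ell)$. Thus
$$\langle w_t,Se\rangle_0\ge a\int_Ds^+-16\int_0^1s^- .$$
The remaining part of $\langle w_t,Se\rangle$ has modulus at most $\sqrt{2\pi\ell}\,\|Se\|$. □

From now on, $X\lesssim Y$ means that $X$ is at most a constant times $Y$, and $X\asymp Y$ means that $X\lesssim Y\lesssim X$. These constants, those in $O(\cdot)$, and the constants named in the lemmas depend only on $\gamma,\Gamma$ and, in Theorem 4.3, on $d$. They never depend on $N$, $n$, $\ell$ or the iteration number. In Lemmas 5.3–5.6 we assume $\tau\le1/2$.

**Lemma 5.3.** *An interior point with $p\ge\gamma\mu$ satisfies*
$$\frac\mu{1+\mu}\lesssim\Psi(\eta)\le2E(\eta)\lesssim\mu+\tau .\tag{5.4}$$
*If $\mu\le\Gamma$, then also*
$$\|Se\|+\|\lambda-\hat\lambda\|_\infty+\int_Ds^++\int_Dz^+\lesssim\sqrt{\mu+\tau}.\tag{5.5}$$

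*Proof.* Since $s^++s^-=2$,
$$\min\{z^+,z^-\}\le\tfrac12(p^++p^-),\qquad z^\pm\le|\Pi\lambda|+\tfrac12(p^++p^-).\tag{5.6}$$
By (5.1), $\lambda$ is bounded by an absolute constant. Hence $\int z^-\lesssim1+\mu$. The Cauchy–Schwarz inequality gives $\gamma\mu/4\le\Psi\int z^-$, which proves the first inequality of (5.4). The other two follow from (5.1) and (3.2).

The first two terms of (5.5) are now estimated by (5.1). The function $\hat\lambda$ vanishes on all cells that meet $D$, so (5.6) estimates the last term. Splitting $(0,1)$ according to whether $|\hat\lambda|\ge\sqrt E$, we get $\int_0^1s^-\le3\sqrt E$. Then (5.3) gives $\int_Ds^+\lesssim\sqrt E$. □

For an interior point put
$$P=\max\{\mu,\ \max_Ip^+,\ \max_Ip^-\}.$$

**Lemma 5.4.** *There exist $\mu_*\in(0,1/2]$, $\ell_0>0$ and $A\ge1$ with the following property. Let $\ell\le\ell_0$, $p\ge\gamma\mu$ and $\tau\le\mu\le\mu_*$. Then $\lambda$ has a least zero $f$ in $[0,2]$, this zero belongs to $I$, and for $t\in I$*
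$$|\Pi\lambda(t)-(t-f)|\lesssim\mu+\sqrt{\mu|t-f|},\tag{5.7}$$
$$\frac{\Pi\lambda(t)}{t-f}\ge\frac12\qquad\text{if }|t-f|\ge A\mu .\tag{5.8}$$
*If in addition $P\le\mu^{0.51}$, then*
$$1-f\asymp\sqrt\mu .\tag{5.9}$$

We call $f$ the *front* of the interior point.

*Proof.* On $[0,2]$ the function $\lambda$ is continuous by (5.2), and it equals $t-1+O(\sqrt\mu)$ by (5.5). So, for small $\mu_*$, the zero $f$ exists, lies in $I$, and satisfies $|1-f|\lesssim\sqrt\mu$. Further,
$$|\lambda(t)-(t-f)|=2|\langle w_t-w_f,Se\rangle|\lesssim\sqrt{\mu|t-f|},\qquad t\in[0,2].$$
Averaging over a cell and using $\tau\le\mu$, we obtain (5.7), and then (5.8).

Suppose that $P\le\mu^{0.51}$. For $0<t\le f-AP$, (5.8) gives $z^-\ge(f-t)/2$, and so $s^-\le2P/(f-t)$. Elsewhere $s^-\le2$. Hence
$$\int_0^1s^-\le2(1-f)_++O\big(\mu^{0.51}\ln(1/\mu)\big).$$
On the other hand, the Cauchy–Schwarz inequality and (5.5) give
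$$\int_Ds^+\ge\gamma\mu\Big/\int_Dz^+\gtrsim\sqrt\mu .$$
The equation $\lambda(f)=0$ reads $1-f=2\langle w_f,Se\rangle$. By (5.3),
$$65(1-f)_+\ge2a\int_Ds^+-O\big(\mu^{0.51}\ln(1/\mu)+\sqrt{\ell\mu}\big).$$
For small $\mu_*$ and $\ell_0$, the right side is $\gtrsim\sqrt\mu$. □

In the next two lemmas $\ell\le\ell_0$. Part (ii) below is a quantitative form of the obstruction to superlinear convergence found in [5].

**Lemma 5.5.** *Consider one step of a long-step sequence. Put $G=2+1/\gamma$, $\delta=1-\mu'/\mu$ and $\omega=\min\{1,|u|,|v|\}$.*

*(i) We have $s'\le Gs$ and $z'\le Gz$.*

*(ii) There is a constant $b\in(0,1)$ such that $\mu'+\tau\ge2b\mu$ whenever $\mu\ge\tau$. In particular, $\mu'\ge b\mu$ if $\mu'\ge\tau$.*

*(iii) Wherever $p\ge\mu$, we have $p'/p\le\min\{(1-\delta/2)^2,\ 1-\delta+\delta\omega\}$.*

*(iv) If $\tau\le\mu'\le\mu\le\mu_*$, then $|f'-f|\lesssim P$, and $\omega^\pm(t)\lesssim\sqrt{P/|t-f|}$ for $t\in I\setminus\{f\}$.*

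*Proof.* The numbers $1+u$ and $1+v$ are positive. By (3.4), their sum lies in $[1,G]$. This gives (i), and also $s'z+sz'\ge p\ge\gamma\mu$. In the last inequality take the plus component, extract square roots, and integrate over $D$. By the Cauchy–Schwarz inequality and (5.5),
$$\sqrt{\gamma\mu}\lesssim(\mu+\tau)^{1/4}(\mu'+\tau)^{1/4}.$$
This proves (ii).

Where $p\ge\mu$, (3.4) and (3.5) give $u+v\le-\alpha(1-\sigma)\le-\delta$. Hence $p'/p\le(1-\delta/2)^2\le1$. Also
$$p'/p\le(1-\delta-v)(1+v)\le1-\delta+\delta|v| ,$$
and the same holds with $u$ in place of $v$. This proves (iii).

At $t=f$, (5.6) and (5.7) give $z^\pm\lesssim P$. By (i), $|\Pi\lambda'(f)|\lesssim P$. Applying (5.8) to the new point, we get $|f'-f|\lesssim P$.

Let $h=|t-f|$. Since $\omega\le1$, we may assume that $P/h$ is small. By (5.7), both $\Pi\lambda(t)$ and $\Pi\lambda'(t)$ equal $t-f+O(\sqrt{Ph})$. Suppose that $t>f$. Since $P'\le G^2P$, (5.6) shows that, both before and after the step,
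$$z^-=O(P),\qquad z^+=h+O(\sqrt{Ph}),\qquad s^+=O(P/h),\qquad s^-=2-O(P/h).$$
Thus $|v^+|\lesssim\sqrt{P/h}$ and $|u^-|\lesssim P/h$. For $t<f$, exchange the signs. □

The wide neighbourhood permits products much larger than $\mu$, and large products would let the front move faster. We now show that Newton steps cannot build them up once the front has formed.

**Lemma 5.6.** *There is a constant $B\ge1$ with the following property. Suppose that a long-step sequence satisfies $\mu_{k_0}\le\mu_*$ and $BP_{k_0}\le\mu_{k_0}^{0.51}$. Then, for all $k\ge k_0$ with $\mu_k\ge\tau$,*
$$P_k/\mu_k\le BP_{k_0}/\mu_{k_0},\qquad P_k\le\mu_k^{0.51}.$$

*Proof.* The first inequality implies the second, because $\mu_k\le\mu_{k_0}$. It is trivial for $k=k_0$. Assume that both hold for $k_0\le j<k$.

Fix $t\in I$ and a sign, and put $\rho_j=p_j(t)/\mu_j$. Apply Lemma 5.5(i) if $\rho_j\le1$ and Lemma 5.5(iii) otherwise. Since $1-\delta_j\ge b$,
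$$\rho_{j+1}\le\max\{G^2/b,\ \rho_j\exp(\delta_j\omega_j/b)\}.$$
Therefore
$$\rho_k\le\frac{G^2}b\,\frac{P_{k_0}}{\mu_{k_0}}\exp\Big(\frac1b\sum_{j=k_0}^{k-1}\delta_j\omega_j\Big).\tag{5.10}$$

By the induction hypothesis, (5.9) holds for every index in this sum. We divide the indices into two groups.

If $|t-f_j|<(1-f_j)/2$, then $\mu_j\asymp(1-t)^2$. The sequence $\mu_j$ is monotone, and $\delta_j\le\min\{1,\ln(\mu_j/\mu_{j+1})\}$. So these indices contribute $O(1)$.

For the other indices, $|t-f_j|\gtrsim\sqrt{\mu_j}$, and Lemma 5.5(iv) gives $\omega_j\lesssim\mu_j^{1/200}$. Their contribution is bounded by a constant times
$$\sum_j(\mu_j-\mu_{j+1})\mu_j^{1/200-1}\le\int_0^1\mu^{1/200-1}d\mu=200 .$$

Thus the sum in (5.10) is bounded by a constant $\Sigma$ that does not depend on $B$. The choice $B=(G^2/b)\exp(\Sigma/b)$ completes the induction. □

## 6. Proof of the main results

*Proof of Theorem 4.1.* We have $|1|_\nu=\max\{1,\sqrt{\nu_*/\nu}\}$. Thus $\nu_{k+1}=\nu_k/(1+h_k)$, where $h_k=1/(200|1|_{\nu_k})$. Write $p_k=\nu_k(1+g_k)$. We claim that $|g_k|_{\nu_k}\le1/500$.

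Since $\nu_0\ge\nu_*$, (3.1) gives
$$|g_0|_{\nu_0}=\|g_0\|_\infty\le L\sqrt{J(0)}/\nu_0\le1/500 .$$
If the claim holds for $k$, then
$$\Big|\frac{p_k}{\nu_{k+1}}-1\Big|_{\nu_{k+1}}\le\sqrt{1+h_k}\,\Big(\frac1{200}+\frac{1+h_k}{500}\Big)<\frac1{100},$$
and Lemma 5.1 proves it for $k+1$.

We have $\mu_0=\nu_0$, and $\mu_k\ge\nu_k$ by (3.5). The mean of any $g$ is at most $|g|_\nu/|1|_\nu$. Hence
$$\mu_{k+1}\le\nu_{k+1}(1+h_k)=\nu_k\le\mu_k .$$
So $\sigma\in[0,1]$, and the iterates form a long-step sequence satisfying (a), as asserted in Section 4. Since $\mu_k\le2\nu_k$, (3.2) gives $E(\eta_k)\le\varepsilon$ at termination.

After at most $201\ln(\nu_0/\nu_*)+1$ steps we have $y_k:=\sqrt{\nu_*/\nu_k}\ge1$. From then on,
$$y_{k+1}=\sqrt{y_k^2+y_k/200}\ge y_k+1/401 .$$
The method stops when $y_k\ge4mTL/\sqrt\varepsilon$. □

*Proof of Theorem 4.2.* The restriction on $k$ implies $\tau\le5\kappa^2\mu_0$. For small $\kappa$ we may therefore assume $\tau\le\min\{1/2,\mu_0\}$.

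The estimate
$$P_k\lesssim\mu_k^{0.515}\tag{6.1}$$
always holds for $k=0$, and it holds for all $k$ in case (a). In case (b), (3.5) gives $\delta_k\le0.9$. On $[0,0.9]$ we have
$$(1-\delta/2)^2\le(1-\delta)^{0.515},$$
because the left side is convex, the right side is concave, and the inequality holds at both ends. By Lemma 5.5(i) and (iii),
$$p_{k+1}\mu_{k+1}^{-0.515}\le\max\{p_k\mu_k^{-0.515},\ 10G^2\Gamma\}.$$
So (6.1) holds for all $k$ in case (b) as well.

Choose a constant $\bar\mu\le\mu_*$ so small that (6.1) implies $BP_k\le\mu_k^{0.51}$ when $\mu_k\le\bar\mu$. Let $k_0$ be the first index with $\mu_{k_0}\le\bar\mu$, or $\infty$ if there is none. We take $\kappa\le\bar\mu$, so that $k_0=0$ in case (c).

Let $k\ge k_0$ and $\mu_k\ge\tau$. Either $k_0=0$, or $\mu_{k_0}\ge b\bar\mu$. In both cases $\mu_{k_0}\gtrsim\mu_0$ and $P_{k_0}\lesssim\mu_{k_0}$. Lemmas 5.6 and 5.4 give
$$P_j\lesssim\mu_j,\qquad1-f_j\asymp\sqrt{\mu_j},\qquad k_0\le j\le k .$$
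By Lemma 5.5(ii) and (iv),
$$\frac1{1-f_{j+1}}-\frac1{1-f_j}\lesssim\frac{P_j}{\sqrt{\mu_j\mu_{j+1}}}\lesssim1,\qquad k_0\le j<k .$$
Summing, we obtain
$$\mu_k\ge\kappa_1(k+\mu_0^{-1/2})^{-2}\tag{6.2}$$
with a constant $\kappa_1>0$. For $k<k_0$ the same estimate follows from $\mu_k>\bar\mu\gtrsim\mu_0$. Thus (6.2) holds whenever $\mu_k\ge\tau$.

Finally, let $k+\mu_0^{-1/2}\le\kappa\sqrt N$, where $5\kappa^2\le b\kappa_1$. If $j<k$ and $\mu_j\ge\tau$, then (6.2) gives $\mu_j\ge\tau/b$, and Lemma 5.5(ii) gives $\mu_{j+1}\ge\tau$. By induction $\mu_k\ge\tau$, so (6.2) applies. By (5.4), $E(\eta_k)\gtrsim\mu_k$. □

*Proof of Theorem 4.3.* We apply Lemmas 5.3 and 5.4 to central points, for which $\gamma=1$ and $P=\mu$. Since $k\ge1$, we may assume that $\varepsilon$ and $\tau$ are smaller than any given constant.

For small $\mu$, (5.5) gives $\Pi\lambda(\eta^\mu)\le-1/4$ on $(0,1/2)$, and so $s^-(\eta^\mu)\le4\mu$ there. Together with (5.4) and $\Psi\le1$, this shows that
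$$\Psi(\eta)\asymp\min\{\mu,1\},\qquad\eta\in\mathcal V(\mu).\tag{6.3}$$

Let $R$ be a large constant and $h=\max\{2\varepsilon,R\tau\}$. The curve starts with $\Psi\ge Rh$ and ends with $\Psi\le h$. It therefore contains a part that runs from $\Psi=Rh$ to $\Psi=h$ and on which $h\le\Psi\le Rh$. This part consists of at most $k$ arcs.

To each of its points $\eta$ assign a number $\mu$ with $\eta\in\mathcal V(\mu)$, together with the front of $\eta^\mu$. By (6.3), $\mu\asymp\Psi(\eta)$ and $\tau\le\mu\le\mu_*$. By (5.9), we can fix $R$ so large that the fronts at the two ends differ by at least $\sqrt h$. It remains to prove that the fronts at the ends of one arc differ by $O(h)$.

Parametrize the arc by $[0,1]$. Let $f_1\le f_2$ be the fronts at its ends, with parameters $\mu_1,\mu_2$, and let
$$t\in[f_1+A\mu_1,\ f_2-A\mu_2].$$
By (5.8), $\eta^{\mu_1}(t)<0<\eta^{\mu_2}(t)$. Hence each of $s^+(t)$ and $s^-(t)$, regarded as a polynomial along the arc, has maximum at least $1/\Gamma$.

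Consider the nodes $i/(2d)$, $i=0,\dots,2d$. By Lagrange interpolation, there is $\kappa_d>0$ such that a polynomial of degree at most $d$, positive on $[0,1]$, is below $\kappa_d$ times its maximum at no more than $d$ nodes. So at some node both $s^+(t)$ and $s^-(t)$ are at least $\kappa_d/\Gamma$.

The central point assigned to this node satisfies $|\Pi\lambda(t)|\le\Gamma^2\mu/\kappa_d$. By (5.8), $t$ lies within $O(h)$ of its front. The interval of such $t$ is therefore covered by $2d+1$ intervals of length $O(h)$. Hence $f_2-f_1\lesssim h$, and $k\gtrsim h^{-1/2}$. □

*Proof of Theorem 4.4.* (i) The control is constant on at least $n/2$ of the $n$ periods of $\psi_n$. Since $\psi$ has mean zero, the integral of $\hat\lambda e$ over such a period equals that of $|\hat\lambda|$, namely $\ell^3n^{-2}\int_0^1|\psi|$. Now apply (5.1).

(ii) This is a distance argument in the spirit of [8]. At the minimizer $(\tilde\eta,\tilde\zeta)$ of $\mathcal F$ we have $\tilde\zeta-J(\tilde\eta)=(\bar\zeta-J(\tilde\eta))/2$. Differentiating $\mathcal F$ in the direction $\tilde\eta$ and using the convexity of $J$, we get
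$$\sum_i\frac{2\tilde\eta_i^2}{1-\tilde\eta_i^2}=\frac{-\int\lambda(\tilde\eta)\tilde\eta}{\tilde\zeta-J(\tilde\eta)}\le\frac{J(0)-J(\tilde\eta)}{\tilde\zeta-J(\tilde\eta)}\le2 .$$
Thus $|\tilde\eta|\le1/\sqrt2$.

The squared length of an increment, measured by $\nabla^2\mathcal F$, is at least $\sum_i(\Delta s_i^-/s_i^-)^2$. By the two facts in Section 3.2, the initial point satisfies
$$s^-\ge\tfrac35(1-1/\sqrt2)>\tfrac16,$$
and every step satisfies $\sum_i(\Delta s_i^-/s_i^-)^2\le1/4$.

Consequently, one step changes $\int_0^{1/2}\ln s^-dt$ by at most
$$2\int_0^{1/2}|\Delta s^-/s^-|\,dt\le\sqrt\tau .$$
Initially $\int_0^{1/2}\ln s^-dt\ge\frac12\ln\frac16$. When $E(\eta)\le\varepsilon$, (5.1) gives $\Psi\le2\varepsilon$, and Jensen's inequality gives $\int_0^{1/2}\ln s^-dt\le\frac12\ln(4\varepsilon)$. Since $\tau=5/N$, the result follows. □

*Proof of Corollary 4.5.* Fix $\ell$ small enough for Theorems 4.2 and 4.3, and put
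$$n=\Big\lfloor\frac{\ell^3}{4\varepsilon}\int_0^1|\psi|\,dt\Big\rfloor .$$
By Theorem 4.4(i), accuracy $\varepsilon$ is attainable in $\mathcal H_N$ only if $N>n/2$. Substitute this bound in Theorems 4.4(ii), 4.2 and 4.3. □

## 7. Heat equation. Examples

**A rod.** In $\mathcal P_0$ the optimal boundary temperature is $1-|t-1|$, and the target is
$$\check\theta=\hat\theta+\tfrac14(\dot\chi-\ddot\chi)\sin x-(21-4t)\sin2x .$$
The last term is orthogonal to all states and may be omitted.

Let $\kappa$ be the constant of Theorem 4.2, and let $N$ be large. Start at the central point with $\mu_0=4/(\kappa^2N)$. Condition (c) holds, so every long-step sequence satisfies
$$\mu_k\ge\kappa\mu_0/4,\qquad k\le\kappa\sqrt N/2 .$$
Thus, whatever the step lengths and centring parameters, order $\sqrt N$ iterations are needed to reduce the gap by a fixed factor. This may be compared with the order $N^{1/3}$ obtained for linear programs in [11].

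**An arbitrary body.** Let $\Omega$ be any bounded domain, and keep $C=1$, $c=0$, $T=5$, $Q_1=K_1=1$, $q_1^0=0$ and the control $\hat\eta$ of $\mathcal P_0$. Let $\Lambda$ and $\varphi>0$ be the first Dirichlet eigenvalue and eigenfunction of $-\Delta$. The function $\varphi$ is bounded. Take
$$\check\theta=S\hat\eta+\frac{(\Lambda\dot\chi-\ddot\chi)\,\varphi}{2\Lambda\int_\Omega\varphi\,dx}.$$
With $q(t)=\int_0^te$, the function $y=\int_\Omega(Se)\varphi\,dx$ satisfies $\dot y+\Lambda y=\Lambda q\int_\Omega\varphi\,dx$. Integration by parts gives (5.1) with $\hat\lambda=\chi$. The proofs of (5.2) and (5.3) carry over, with the Dirichlet eigenvalues in place of $j^2$ and with constants depending on $\Omega$. The proofs of Theorems 4.2 and 4.3 use only these facts and the maximum principle. Both theorems therefore hold for the heat equation in every bounded domain.

These two examples give lower bounds on a prescribed mesh, such as the mesh with $N$ of order $1/\varepsilon$ used in [9]. A coarser mesh would suffice for them, and it is the time-dependent coefficient that excludes this possibility in Corollary 4.5. We have not proved iteration lower bounds for other barriers, infeasible methods or nonuniform meshes. We also do not know whether Theorem 4.2 remains true when none of (a), (b), (c) is assumed.
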